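# Nash Q-Learning without Restrictions on the Stage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman proved that Nash Q-learning converges if every stage game met during learning has a global optimum, or if every one has a saddle point. We remove this hypothesis. We keep their update, which uses an exact equilibrium of the current stage game and one learning rate for all agents. We specify only the initial table, the learning rates, and the choice among equilibria, by a model-free rule. In every finite discounted general-sum stochastic game, the Q-values then converge to Nash Q-values and the selected equilibria converge to a stationary Nash equilibrium. This happens with probability tending to one as a parameter of the rule grows, and with probability one if finitely many restarts are allowed. When a state can succeed itself, the update is run on two copies of the state space. Two examples show that neither the learning rates nor the initial table can be left arbitrary. In the second, there is an open set of initial tables from which no learning rates and no equilibrium selection lead to equilibrium.

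**Keywords:** Reinforcement Learning, Nash Q-learning, Stochastic Games, Learning Rates

## 1. Introduction

Much of the appeal of Q-learning lies in a guarantee that holds for every finite discounted Markov decision process (Watkins and Dayan, 1992). Nash Q-learning, or NashQ, carries the method over to several agents with unrelated rewards (Hu and Wellman, 2003). The learner regards the agents' Q-values at the next state as a one-period game, and backs up the payoffs of one of its Nash equilibria.

The guarantee does not carry over so easily. Theorem 17 of Hu and Wellman requires that all the equilibria used during learning be global optima, or that all be saddle points. This is a condition on the run, and it fails in both of their test games. They asked whether it could be relaxed. Later work has mostly restricted the game, changed the solution concept, or replaced the update. Zinkevich et al. (2005) gave a reason for pessimism by showing that the underlying value iteration can cycle.

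We show that the NashQ update can be made to converge with no condition on the stage games. The algorithm leaves open the initial table, the learning rates, and the equilibrium selection. We give a rule for these choices that works in every game, under any exploration that tries each state and joint action infinitely often. The limit is the Q-function of a single exact stationary equilibrium, which may be mixed, degenerate, or unstable under ordinary learning rates.

The idea is to start all Q-values at a large constant. The excess over the equilibrium values is then nearly the same for all agents. By updating one entry a little faster than another, the learner changes the stage game by what is nearly a common-payoff game. Such changes suffice to control every agent's incentives at a given mixed profile. We prove that this control survives while the excess shrinks to zero, and that it can restore exact indifference in spite of sampling noise. An auxiliary search by sampling supplies the profiles to aim for.

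Hu and Wellman allow arbitrary admissible learning rates and an arbitrary initial table, so our theorem does not contain theirs. We prove that neither freedom can be kept once their stage-game condition is dropped. Our rule is very slow. The result establishes what the NashQ update can achieve, and we make no claim of efficiency.

Section 2 fixes notation, and Section 3 describes the rule. Section 4 proves convergence. Section 5 gives the two counterexamples, and the last two sections discuss earlier work and open questions.

## 2. Background Concepts

Throughout, $\|\cdot\|$ is the maximum norm, and superscripts index agents.

### 2.1 Stochastic Games

**Definition 1** *A stochastic game has agents $1,\dots,n$, a finite state set $S$, a finite set of joint actions $A=A^1\times\dots\times A^n$, reward vectors $r(s,a)\in[0,1]^n$, transition probabilities $p(s'|s,a)$, and a discount factor $\beta\in[0,1)$.*

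Action sets may depend on the state, though we omit this from the notation. We write $\theta=1-\beta$. A stationary profile $\pi$ assigns a mixed action to each agent in each state. It is a *Nash equilibrium* if no agent can increase its expected discounted reward, from any state, by deviating alone. If $v_\pi(s)\in\mathbb R^n$ lists the equilibrium payoffs from $s$, the associated *Nash Q-function* is
$$Q_*(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)\,v_\pi(s').$$

### 2.2 Stage Games and Equilibrium Candidates

A *stage game* is a map $X:A\to\mathbb R^n$. A *table* $Q$ consists of a stage game $Q(s)$ for each state. We call the vectors $Q(s,a)$ its *entries*, and write $D$ for its total number of real coordinates.

For a mixed profile $\sigma$, let $\sigma X\in\mathbb R^n$ be the expected payoff vector, and define the deviation gains
$$(G_\sigma X)^k(a^k)=X^k(a^k,\sigma^{-k})-\sigma X^k .$$
Then $\sigma$ is a Nash equilibrium of $X$ exactly when $G_\sigma X\le0$. The map $G_\sigma$ is linear, vanishes on constant games, and satisfies $\|G_\sigma X\|\le2\|X\|$.

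**Definition 2** *A candidate is a pair $z=(\pi,R)$, where $R$ is a table with coordinates in $[0,1/\theta]$ and each $\pi(s)$ is a Nash equilibrium of $R(s)$. Its values are $w(s)=\pi(s)R(s)$, and its residual is*
$$f(z)=\max_{s,a}\Big\|R(s,a)-\sum_{s'}p(s'|s,a)\big[r(s,a)+\beta w(s')\big]\Big\|.\tag{1}$$

The set $\mathcal Z$ of candidates is compact and semialgebraic, and it does not depend on $r$ or $p$. We give it the metric
$$\rho(z,z')=\max\{\|\pi-\pi'\|,\ \|R-R'\|,\ \|w-w'\|\},$$
so that $|f(z)-f(z')|\le2\rho(z,z')$.

**Lemma 3 (Fink, 1964; Filar and Vrieze, 1997, Theorem 4.6.5)** *A stationary Nash equilibrium exists. A pair $(\pi,R)$ is a candidate with residual zero if and only if $\pi$ is a stationary Nash equilibrium and $R$ is its Nash Q-function.*

### 2.3 The NashQ Update

At time $t$ a pair $(s_t,a_t)$ is chosen in any way that depends on the past, possibly with randomization. This covers a single trajectory, repeated episodes, and a simulator. The learner fixes a rate $\alpha_t\in[0,1)$. It then observes $r(s_t,a_t)$ and a successor $s'_t$ drawn from $p(\cdot|s_t,a_t)$, and changes one entry:
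$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big[r(s_t,a_t)+\beta\,\sigma_tQ_t(s'_t)\big].\tag{2}$$
Here $\sigma_t$ is a Nash equilibrium of $Q_t(s'_t)$. We call the vector in brackets the *target*. The rate is shared by all agents and is chosen before the successor is seen.

## 3. Paced Nash Q-Learning

Our rule works on one state at a time and holds the rest of the table fixed.

### 3.1 Self-Transitions

We want $p(s|s,a)=0$ for all $s$ and $a$. If this is not known to hold, we use the *doubled game* on $S\times\{0,1\}$, in which every transition flips the second coordinate. An observation $(s,a,s')$ is read as a transition from $(s,b)$ to $(s',1-b)$, where $b$ is the parity of the number of earlier visits to $(s,a)$. Thus a pair visited infinitely often has both of its copies visited infinitely often.

For a doubled game we keep in $\mathcal Z$ only the candidates that agree on the two copies. This set is still compact and semialgebraic. The zeros of $f$ in it are exactly the duplicated equilibria of the original game, with their Nash Q-functions. From now on we assume that there are no self-transitions, and $S$ is the state set after any doubling.

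### 3.2 Blocks of Updates

Each state carries a *designated* profile, which is used as $\sigma_t$ when that state is the successor. Let $\mu:A\to[0,1)$. A *block* at state $s$, with length $K$ and weights $\mu$, treats the joint actions $a$ one after another. At the next $K$ visits to $(s,a)$ it uses the rates
$$\frac{\mu(a)}{K(1-\mu(a))+i\,\mu(a)},\qquad i=1,\dots,K.\tag{3}$$
At all other visits the rate is zero.

By induction on $i$, after $i$ steps the entry is a weighted average. Its old value has weight $K(1-\mu(a))$ and each target has weight $\mu(a)$. So if $\bar Y(a)$ is the average of the $K$ targets, the block performs
$$Q(s,a)\leftarrow(1-\mu(a))\,Q(s,a)+\mu(a)\,\bar Y(a).\tag{4}$$
For a stage game $X$, we write $\mu X$ for the game $a\mapsto\mu(a)X(a)$.

### 3.3 The Algorithm

Fix an integer $N\ge1$ and a number $M\ge2^{16}n/\theta^2$. Put
$$\eta=\frac{\theta}{2^{14}n},\qquad c_j=M(1+\theta/2)^{-j},\qquad \xi_j=\frac{\eta\,c_j\,2^{-j}}{48|S|},$$
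$$\delta_j=2^{-(N+j)^2},\qquad \varepsilon_j=\delta_j\min\{1,\xi_j\}.$$
Fix finite sets $\mathcal Z_j\subset\mathcal Z$ that come within $\varepsilon_j$ of every candidate, and let
$$K_j=\big\lceil DM^2|\mathcal Z_j|^2\varepsilon_j^{-4}\big\rceil .$$

The rule appears in Table 1. Round $j$ picks a candidate $(\pi_j,R_j)$ and lowers the table to about $R_j+c_j$, in such a way that each $\pi_j(s)$ is an exact equilibrium of $Q(s)$. All blocks in round $j$ have length $K_j$, and the rate is zero outside blocks.

> **Initialize** every coordinate of $Q$ to $M$. **For** $j=1,2,\dots$:
>
> **1. Search.** Go through the points $z\in\mathcal Z_j$ with $\rho(z,z_{j-1})\le\xi_j$ in a fixed order (all points if $j=1$). Estimate each $f(z)$, replacing each expectation in (1) by an average over $K_j$ fresh visits. Let $z_j=(\pi_j,R_j)$ be the first point whose estimate is at most $3\varepsilon_j$. *Give up* if there is none. If $j=1$, put $z_0=z_1$ and designate $\pi_0(s)$ at every state.
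>
> **2. Turns.** For each state $s$ in order, with $G=G_{\pi_j(s)}$:
>
> (a) *Pilot.* For each $a$, let $\hat Y(a)$ be the average target over $K_j$ fresh visits to $(s,a)$.
>
> (b) *Descent.* Find $\mu(a)\in[1/4,5/8]$ with
> $$(1-\mu(a))Q^1(s,a)+\mu(a)\hat Y^1(a)=R_j^1(s,a)+c_j\quad\text{for all }a.$$
> *Give up* if this is impossible. Otherwise run a block with these weights.
>
> (c) *Correction.* While $G(Q(s)-R_j(s))\ne0$, find $\mu\ge0$ of least norm with
> $$G\big(\mu\,(Q(s)-\hat Y)\big)=G\big(Q(s)-R_j(s)\big).$$
> *Give up* if there is none, or if the norms of this turn's correction weights, including this one, add up to more than $1/40$. Otherwise run a block with weights $\mu$.
>
> (d) Designate $\pi_j(s)$ at $s$.

Table 1: The pacing rule. Ties among weights are broken lexicographically.

When a turn ends, $GQ(s)=GR_j(s)\le0$, so the designated profile is an exact equilibrium of $Q(s)$. It remains one until the next turn of $s$. Before the first turn of $s$, the game $Q(s)$ is constant and every profile is an equilibrium. During a turn of $s$, updates with positive rate consult only other states. Hence every change to the table is an instance of (2).

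After giving up, the learner continues with any stage equilibria and uses the rate $1/(1+i)$ at the $i$th visit to a pair. In the *restarting* version, it instead returns to the top of Table 1 with $N$ increased by one.

### 3.4 Complexity of the Rule

The rule forms no estimate of $p$. Apart from the fixed sets $\mathcal Z_j$, it stores $O(D)$ numbers, as NashQ does. Each correction is a linear program. However, the search is exhaustive, the sample sizes grow faster than exponentially in $j$, and step 2(c) requires exact arithmetic.

## 4. Convergence

We first bound the probability of giving up. We then show that a run which never gives up converges.

### 4.1 Convergence Proof

The first two assumptions of Hu and Wellman are the usual ones for Q-learning.

**Assumption 1** *Almost surely, every pair $(s,a)$ is visited infinitely often.*

**Assumption 2** *Almost surely, the rates used at each pair have an infinite sum and a finite sum of squares.*

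We take Assumption 1 as a hypothesis, and we prove that our rates satisfy Assumption 2. Their third assumption, on global optima and saddle points, is not used.

Three observations are needed repeatedly. First, all coordinates of entries and targets stay in $[0,M]$, because $1+\beta M\le M$.

Second, the rule decides whether to use a visit before seeing its successor. Fresh visits to a pair therefore give independent draws from $p(\cdot|s,a)$. Suppose that at most $D$ means of $[0,M]$-valued variables are each estimated from $K_j$ fresh visits. The largest error is at most the square root of the sum of the squared errors, so, given the past,
$$E[\text{largest error}]\le M\sqrt{D/K_j}\le\varepsilon_j^2/|\mathcal Z_j|.\tag{5}$$

Third, every turn almost surely ends or gives up. Indeed, each correction block has a fixed positive probability of seeing exactly the successors that the pilot saw. In that case $\bar Y=\hat Y$, and (4) gives $G(Q(s)-R_j(s))=0$.

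The analysis of the search uses the Łojasiewicz inequality.

**Lemma 4 (Bochnak et al., 1998, Corollary 2.6.7)** *Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $g$ vanishes wherever $f$ does. Then $|g|\le C|f|^\gamma$ for some $C,\gamma>0$.*

Call search $j$ *accurate* if each of its estimates is within $\varepsilon_j$ of the true residual.

**Lemma 5** *Given the past, search $j$ is accurate with probability at least $1-\delta_j$. If it is accurate and returns $z_j$, then $f(z_j)\le4\varepsilon_j\le\xi_j$. For all $N$ above a threshold that depends only on the game, search $j$ does not give up when searches $1,\dots,j$ are accurate.*

**Proof.** The first claim follows from (5), Markov's inequality, and a union bound over $\mathcal Z_j$, since $\varepsilon_j\le\delta_j$. The second follows from the acceptance test and $\delta_j\le1/16$.

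A point of $\mathcal Z_j$ within $\varepsilon_j$ of a zero of $f$ has residual at most $2\varepsilon_j$, so it passes an accurate test. By Lemma 3 this settles the case $j=1$.

Let $j\ge2$. Apply Lemma 4 with $g$ equal to the distance to the zero set of $f$. It gives a zero within $C(4\delta_{j-1})^\gamma$ of $z_{j-1}$. We have $\delta_{j-1}\le2^{-Nj}$ and $\xi_j\ge3^{-j}/(12|S|)$. So for large $N$ this distance is at most $\xi_j/2$, for all $j\ge2$ at once. The point of $\mathcal Z_j$ nearest to that zero is then within $\xi_j$ of $z_{j-1}$, and it passes if it is tested. □

We now turn to the table, and measure how far a vector is from being the same for all agents.

**Definition 6** *The spread of $x\in\mathbb R^n$ is $\operatorname{sp}(x)=\max_k|x^k-x^1|$.*

The spread is a seminorm, and $\operatorname{sp}(x)\le2\|x\|$. The next lemma explains why one nonnegative weight per entry can control the incentives of all $n$ agents.

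**Lemma 7** *Let $G=G_\sigma$ for any mixed profile $\sigma$. Let $d$ be a stage game with $d^1(a)>0$ and $\operatorname{sp}(d(a))\le d^1(a)/(8n)$ for all $a$. Then for every stage game $X$ there is $\mu\ge0$ with*
$$G(\mu d)=GX\qquad\text{and}\qquad\mu(a)\,d^1(a)\le8n\|GX\|\ \text{ for all }a.$$

**Proof.** Let $\mathbf 1$ be the game with all payoffs equal to one, and put $h(a)=d(a)/d^1(a)$. Then $\|h-\mathbf 1\|\le1/(8n)$.

The range of $G$ lies in the space $V$ of families $g=(g^k(a^k))$ with $\sum_{a^k}\sigma^k(a^k)g^k(a^k)=0$ for each $k$. For $g\in V$ define
$$(Bg)(a)=\sum_kg^k(a^k).$$
Then $\|Bg\|\le n\|g\|$. Also $G((Bg)\mathbf 1)=g$, because the terms belonging to other agents average to zero. The linear map $Tg=G((Bg)h)$ on $V$ therefore differs from the identity by at most $1/4$ in norm. So $T$ is invertible and $\|T^{-1}\|\le2$.

Put $\kappa=4n\|GX\|$ and $g=GX-\kappa\,Gh$. Since $\|Gh\|=\|G(h-\mathbf 1)\|\le1/(4n)$, we have $\|g\|\le2\|GX\|$. Hence $b=BT^{-1}g$ satisfies $\|b\|\le\kappa$ and $G(bh)=g$.

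Take $\mu(a)=(\kappa+b(a))/d^1(a)$. Then $0\le\mu(a)d^1(a)\le2\kappa$ and $G(\mu d)=\kappa\,Gh+g=GX$. □

In the next two lemmas we fix a round $j$ and write $c,\xi,\varepsilon$ for $c_j,\xi_j,\varepsilon_j$. Note that $\varepsilon\le\xi\le\eta c/96$. During a turn of $s$, the expected target at $(s,a)$ is a fixed vector, which we call $Y(a)$.

**Lemma 8** *Just after the pilot in a turn of $s$, put $x=Q(s)-R_j(s)$ and $y=\hat Y-R_j(s)$. Suppose that $\|\hat Y-Y\|\le\varepsilon$ and that, for all $a$,*
$$\tfrac38\theta c\le x^1(a)-c\le\tfrac58\theta c,\qquad \tfrac38\theta c\le c-y^1(a)\le\tfrac98\theta c,\tag{6}$$
$$\operatorname{sp}(x(a))\le2\eta c,\qquad\operatorname{sp}(y(a))\le2\eta c.\tag{7}$$
*Then the following holds with conditional probability at least $1-6\delta_j$. The turn ends without giving up. Each final difference $Q(s,a)-R_j(s,a)$ is within $\xi$ of the segment from $x(a)$ to $y(a)$, and its first coordinate is within $\theta c/16$ of $c$.*

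**Proof.** The descent weights are $(x^1-c)/(x^1-y^1)$, which lie in $[1/4,5/8]$ by (6).

Number the descent block $0$ and the correction blocks $1,2,\dots$. Let block $i$ have weights $\mu_i$ and average targets $\bar Y_i$. Let $x_i$ be the value of $Q(s)-R_j(s)$ after it, with $x_{-1}=x$. By (4),
$$x_i=x_{i-1}-\mu_i(x_{i-1}-y)+e_i,\qquad e_i=\mu_i(\bar Y_i-\hat Y).\tag{8}$$
The choice of weights gives $x_0^1=c+e_0^1$, and $Gx_i=Ge_i$ for $i\ge1$. Put $E_i=\sum_{l\le i}\|e_l\|$, with $E_{-1}=0$. By (8) and convexity, $x_i(a)$ is within $E_i$ of the segment from $x(a)$ to $y(a)$.

We claim that as long as $E_i\le\xi$:

(i) $|x_i^1(a)-c|\le\theta c/16$ for all $a$;

(ii) if another correction is needed, its weights exist, and
$$\|\mu_{i+1}\|\le\frac{32n}{\theta c}\|Gx_i\|,\qquad\sum_{l=1}^{i+1}\|\mu_l\|\le\frac1{40}.$$

Assume the claim for smaller indices. For $1\le l\le i$, statement (i) and (6) give $0\le x_{l-1}^1-y^1\le5\theta c/4$. Summing (8) yields
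$$|x_i^1-c|\le\xi+\frac1{40}\cdot\frac{5\theta c}4\le\frac{\theta c}{16},$$
which is (i).

The game $d=x_i-y$ now has $d^1(a)\ge\theta c/4$. By (7) it also has $\operatorname{sp}(d(a))\le4\eta c+2\xi\le5\eta c$. Since $20\eta/\theta\le1/(8n)$, Lemma 7 applies with $X=x_i$ and gives the first bound in (ii).

For the second bound, note that $\|Gx_0\|\le2\|x_0-c\mathbf 1\|\le2(2\eta c+3\xi)$. Hence
$$\sum_{l=0}^i\|Gx_l\|\le4\eta c+8\xi\le6\eta c.$$
The correction norms thus add up to at most $192n\eta/\theta<1/40$. This proves the claim.

It remains to bound the errors. Let $u_i=\|e_i\|$ if block $i$ is run and $E_{i-1}\le\xi$, and let $u_i=0$ otherwise. By (5), the expectation of $\|\bar Y_i-\hat Y\|$ given the earlier blocks is at most $2\varepsilon$. So $E[u_0]$ and $E[u_1]$ are at most $2\varepsilon$. For $i\ge1$, statement (ii) and $Gx_i=Ge_i$ give
$$E[u_{i+1}]\le\frac{128n\varepsilon}{\theta c}\,E[u_i]\le\tfrac12E[u_i].$$
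Therefore $E[\sum_iu_i]\le6\varepsilon$. By Markov's inequality, $\sum_iu_i\le\xi$ with probability at least $1-6\delta_j$.

On this event $E_i\le\xi$ after every block, by induction on $i$. The claim then shows that the turn does not give up. It therefore ends almost surely, and its last $x_i$ has the stated properties. □

Let $\eta_j=\eta(1-2^{-j-1})$. Say that the table is *in position $j$* if every difference $x=Q(s,a)-R_j(s,a)$ satisfies
$$|x^1-c_j|\le\theta c_j/16,\qquad\operatorname{sp}(x)\le\eta_j\,x^1.\tag{9}$$
The initial table is in position $0$. Indeed, there both $|x^1-M|$ and $\operatorname{sp}(x)$ are at most $1/\theta\le\eta M/4$, while $x^1\ge M/2$.

**Lemma 9** *Suppose that the table is in position $j-1$ and that search $j$ has returned $z_j$ with $f(z_j)\le\xi$. With conditional probability at least $1-7|S|\delta_j$, round $j$ is completed and leaves the table in position $j$.*

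**Proof.** Let $\varphi(x)=\operatorname{sp}(x)-\eta_{j-1}x^1$. This function is convex and positively homogeneous, and $|\varphi(x)-\varphi(x')|\le3\|x-x'\|$.

Call the $m$th turn *successful* if it ends with all differences $x=Q(s,a)-R_j(s,a)$ at its state satisfying $|x^1-c|\le\theta c/16$ and $\varphi(x)\le12m\xi$. Suppose that the first $m-1$ turns were successful, and consider the $m$th, at state $s$. By (5), we have $\|\hat Y-Y\|\le\varepsilon$ except with probability $\delta_j$. Assume this. We check (6) and (7).

*The starting entries.* We have $\|R_j-R_{j-1}\|\le\xi$ and $c_{j-1}=c+\theta c/2\le3c/2$. Position $j-1$ therefore gives
$$|x^1(a)-c-\theta c/2|\le3\theta c/32+\xi\le\theta c/8,\qquad\varphi(x(a))\le3\xi.$$
The first inequality is the first half of (6).

*The targets.* Each other state $s'$ has designated profile $\pi_i(s')$, where $i=j$ if it has had its turn and $i=j-1$ otherwise. Put
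$$u(s')=\pi_i(s')\big(Q(s')-R_i(s')\big).$$
This is a convex combination of the differences at $s'$, so
$$(1-\theta/16)c\le u^1(s')\le(1+\theta/16)c_{j-1},\qquad\varphi(u(s'))\le12(m-1)\xi.$$
The value backed up from $s'$ is $w_i(s')+u(s')$, where $w_i$ denotes the values of $z_i$. Consequently
$$\Big\|y(a)-\beta\sum_{s'}p(s'|s,a)u(s')\Big\|\le\|\hat Y-Y\|+\|w_j-w_{j-1}\|+f(z_j)\le3\xi.$$
Since $\beta c_{j-1}\le(1-\theta/2)c$, it follows that
$$(1-\tfrac{17}{16}\theta)c-3\xi\le y^1(a)\le(1-\tfrac7{16}\theta)c+3\xi.$$
As $3\xi\le\theta c/16$, this gives the second half of (6). We also obtain $\varphi(y(a))\le(12m-3)\xi$.

*The spreads.* Both $x^1(a)$ and $y^1(a)$ are at most $13c/8$, and $12|S|\xi\le\eta c/8$. So the bounds on $\varphi$ imply (7).

Lemma 8 now applies. On the segment from $x(a)$ to $y(a)$ we have $\varphi\le(12m-3)\xi$, so within distance $\xi$ of it we have $\varphi\le12m\xi$. The turn is thus successful except with probability $7\delta_j$.

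If all turns are successful, every difference has $x^1\ge c/2$, and so
$$\operatorname{sp}(x)\le\eta_{j-1}x^1+12|S|\xi=\eta_{j-1}x^1+\eta\,2^{-j-2}c\le\eta_jx^1.$$
This establishes (9). □

**Lemma 10** *Almost surely on the event that the rule never gives up, the conditions of Assumption 2 hold, $z_j$ converges to a candidate $(\pi_*,Q_*)$ with residual zero, and $Q_t\to Q_*$.*

**Proof.** On this event all rounds are completed, almost surely. The sequence $z_j$ is Cauchy because $\sum_j\xi_j<\infty$. By Lemma 5 and the Borel–Cantelli lemma, $f(z_j)\le4\varepsilon_j$ for all large $j$. Hence the limit has residual zero.

For $\mu(a)\le5/8$, the rates (3) lie between $\mu(a)/K$ and $3\mu(a)/K$. The weights given to an entry in one round never total more than one, and in a completed round they total at least $1/4$. Thus the entry's rates in round $j$ add up to at least $1/4$, and their squares add up to at most $9/K_j$. Since $K_j\ge2^j$, Assumption 2 follows.

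Let $\zeta_t$ be the target minus its conditional mean. For a fixed entry, the sum of $\alpha_t\zeta_t$ over its updates, stopped if the rule gives up, is a martingale. It is bounded in $L^2$ by the bound on the squared rates, so it converges almost surely.

At any moment in a turn of $s$, unrolling (2) gives
$$Q_t(s,a)=(1-\Lambda)\,Q_{\rm start}(s,a)+\Lambda\,Y(a)+\nu,\qquad\nu=\sum_i\alpha_i\zeta_i\prod_{l>i}(1-\alpha_l).$$
The indices range over this entry's updates so far in the turn. We have $\Lambda\in[0,1]$, and $\Lambda\ge1/4$ at the end of the turn. The products are nondecreasing in $i$ and at most one. Summation by parts therefore bounds $\|\nu\|$ by the oscillation of the martingale during the turn, which tends to zero as $j\to\infty$.

Because $\pi_j\to\pi_*$ and $f(\pi_*,Q_*)=0$, we also have
$$\|Y(a)-Q_*(s,a)\|\le\beta\|Q_{\rm start}-Q_*\|+o(1).$$
Let $\Delta_j$ be the value of $\|Q-Q_*\|$ after round $j$. Induction over the $|S|$ turns shows that $\|Q_t-Q_*\|\le\Delta_{j-1}+o(1)$ throughout round $j$, and that
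$$\Delta_j\le(1-\theta/4)\Delta_{j-1}+o(1).$$
Hence $\Delta_j\to0$ and $Q_t\to Q_*$. □

These lemmas combine to give the main result.

**Theorem 11** *Consider any finite discounted $n$-agent stochastic game, doubled if it has self-transitions, and suppose that Assumption 1 holds. Run the NashQ update (2) under the rule of Table 1.*

*(a) The learning rates satisfy Assumption 2. There is an integer $N_0$, depending only on the game, such that for $N\ge N_0$ the following holds with probability at least $1-2^{-N}$. The designated stage equilibria converge to a stationary Nash equilibrium $\pi_*$, and $Q_t$ converges to its Nash Q-function $Q_*$.*

*(b) The restarting version, begun with any $N\ge1$, almost surely restarts only finitely often. Its rates satisfy Assumption 2, and the convergence in (a) holds with probability one.*

*In a doubled game, both copies converge to the same equilibrium and Nash Q-function of the original game.*

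**Proof.** Let $N$ exceed the threshold of Lemma 5. By Lemmas 5 and 9 and induction over the rounds, the probability of ever giving up is at most
$$\sum_{j\ge1}(7|S|+1)\delta_j\le8|S|\,2^{-N^2}\sum_{j\ge1}2^{-3j}\le2|S|\,2^{-N^2}.$$
This is at most $2^{-N}$ for large $N$. If the rule never gives up, Lemmas 10 and 3 give the conclusions. If it does give up, the rates $1/(1+i)$ satisfy Assumption 2. This proves (a).

The same bound holds for each attempt of the restarting version, conditionally on the past. So almost surely some attempt never gives up. Lemma 10 applies to that attempt, which proves (b). The statement about doubled games follows from the choice of $\mathcal Z$ in Section 3.1. □

### 4.2 On the Conditions for Convergence

The proof does not require the equilibrium to be unique, isolated, pure, or stable. Degeneracy affects the threshold $N_0$, through Lemma 4. If transitions are deterministic, all sampling errors vanish, so part (a) holds with probability one.

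Lemma 9 uses only that consecutive candidates are close and have small residuals. Taking a constant sequence of candidates in Lemmas 9 and 10 shows that no equilibrium is out of reach of the update.

**Corollary 12** *Let $\pi_*$ be any stationary Nash equilibrium, with Nash Q-function $Q_*$. If the search is replaced by the choice $z_j=(\pi_*,Q_*)$, then under Assumption 1 we have $Q_t\to Q_*$ with probability at least $1-|S|2^{-N^2}$.*

## 5. Two Games in Which Learning Fails

We now show that some restriction on the rates, and some restriction on the initial table, are necessary. Both games below are deterministic and have no self-transitions, so Theorem 11 applies to them without doubling. Each has two decision states $s_1,s_2$. Each also has two *terminal* states, which have a single joint action, pay zero, and lead to each other.

### 5.1 Arbitrary Learning Rates

The first game is of the type introduced by Zinkevich et al. (2005). There are two agents, and $\beta=1/2$. In $s_k$ only agent $k$ has a choice. *Pass* leads to the other decision state, and *Stop* leads to a terminal state.

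| | *Stop* | *Pass* |
|---|---|---|
| $s_1$ | $1/4,\ 0$ | $0,\ 1$ |
| $s_2$ | $1,\ 1/4$ | $0,\ 0$ |

Table 2: Rewards in the first game.

**Proposition 13** *Start this game from any constant table $M\ge1$. Under Assumption 1 there are rates satisfying Assumption 2 for which $Q_t$ has no limit, whatever equilibria are selected.*

**Proof.** The game has no pure stationary equilibrium. If agent 1 stops, agent 2 prefers to stop ($1/4$ against $0$), and then agent 1 prefers to pass ($1/2$ against $1/4$). If agent 1 passes, agent 2 prefers to pass (at least $1/2$ against $1/4$), and then agent 1 prefers to stop ($1/4$ against $0$).

First update each *Stop* entry once with rate $1/2$. This breaks the mover's tie in both states. Then, in sweep $j=2,3,\dots$, give each entry in succession $2^j$ updates with rates in $[2^{-j},2^{1-j}]$. Use rate zero at other visits. At each update at most one value of the rate would create a tie, and we avoid it. Assumption 2 holds, and every stage game consulted has a unique equilibrium, which is pure.

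During its $2^j$ updates an entry has a constant target, and it moves at least halfway to that target. If $Q_t$ converged, each entry's targets would therefore converge to the limit of that entry. Pass to a subsequence of sweeps on which the pure actions used are constant. In the limit we obtain a candidate with a pure profile and residual zero. By Lemma 3 this is a pure stationary equilibrium, a contradiction. □

### 5.2 Arbitrary Initial Tables

One might suspect that control of the rates lets the learner drive the table wherever it likes. The second game shows otherwise.

Fix a small $\epsilon>0$, and put $\beta=\epsilon^2$. There are two teams of six agents. The members of each team are numbered $1,\dots,6$ and paired as $(1,2),(3,4),(5,6)$. We write $k'$ for the partner of $k$. Let $u_k$ be the unit vector in the plane at angle $30k$ degrees, and let $W$ be the counterclockwise rotation by $20^\circ$.

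In state $s_b$, each member $k$ of team $b$ chooses $a^k\in\{-1,0,1\}$, and the other team is idle. If all six choose $0$, play moves to the other decision state. Otherwise it moves to a terminal state. Put $\chi_k=1$ if $a^k=0$, and $\chi_k=-1$ otherwise. Member $k$ of the active team and member $k$ of the idle team receive, respectively,
$$\frac{(-1)^k\chi_{k'}}{\epsilon}\Big(\mathbb 1[a^k=0]-\frac{a^k}2\Big)\qquad\text{and}\qquad\frac1\beta\Big\langle W\sum_la^lu_l,\ u_k\Big\rangle .$$
A positive affine change of rewards and tables brings the rewards into $[0,1]$ without affecting the dynamics.

**Theorem 14** *For sufficiently small $\epsilon$, there is a compact set $\mathcal T$ of tables that has nonempty interior, contains no Nash Q-function, and is invariant under every update (2). Thus a run started in $\mathcal T$ stays a fixed distance from all Nash Q-functions, for all visits, learning rates, and equilibrium selections.*

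**Proof.** For plane vectors $x_1,x_2$, define a table $\Phi(x_1,x_2)$ as follows. It gives $\langle x_b,u_k\rangle$ to member $k$ of team $b$ at the entry $(s_b,\mathbf 0)$, and all its other coordinates are zero. Let $\mathcal T$ consist of the tables $Q$ such that
$$\|Q-r-\Phi(x_1,x_2)\|\le\epsilon\tag{10}$$
for some $x_1,x_2$ that have Euclidean lengths in $[1/4,2]$ and make an angle of at most $36^\circ$. This set is compact and has nonempty interior.

*Stage equilibria.* Take $Q\in\mathcal T$ and any equilibrium of $Q(s_1)$. The case of $s_2$ is symmetric. Let $h_k$ be the probability that active member $k$ plays $0$, and put
$$m_k=(-1)^k(2h_{k'}-1)/\epsilon,\qquad\lambda_k=\prod_{l\ne k}h_l.$$
Up to an error of at most $\epsilon$, member $k$ earns $m_k+\lambda_k\langle x_1,u_k\rangle$ from action $0$, and $\mp m_k/2$ from action $\pm1$. So $m_k>5$ forces $h_k=1$, and $m_k<-5$ forces $h_k=0$. In either case $|m_{k'}|=1/\epsilon$, and the partner's forced reply gives $m_k$ the opposite sign, a contradiction. Hence $|m_k|\le5$ for all $k$.

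It follows that $h_k=1/2+O(\epsilon)$ and $\lambda_k=1/32+O(\epsilon)$. Each member is then indifferent between $0$ and its best other action. Its equilibrium payoff is therefore at most $3$ in absolute value, and
$$m_k-|m_k|/2=-\lambda_k\langle x_1,u_k\rangle+O(\epsilon).$$
Thus there is an absolute constant $C$ such that, when $|\langle x_1,u_k\rangle|>C\epsilon$, the only nonzero action that $k$ plays is $\operatorname{sign}\langle x_1,u_k\rangle$. In that case
$$E[a^k]=\tfrac12\operatorname{sign}\langle x_1,u_k\rangle+O(\epsilon).$$
Since $x_1$ has length at least $1/4$, at most one $k$ has $|\langle x_1,u_k\rangle|\le C\epsilon$. For this exceptional member, $|E[a^k]|\le1/2+O(\epsilon)$.

The lines perpendicular to the $u_k$ cut the plane into twelve sectors of $30^\circ$. For $x$ inside a sector, the vector $\frac12\sum_k\operatorname{sign}\langle x,u_k\rangle\,u_k$ bisects that sector and has length $1/(2\sin15^\circ)\approx1.93$. If no member is exceptional, $\sum_kE[a^k]u_k$ is within $O(\epsilon)$ of this vector for $x=x_1$. Otherwise $x_1$ is within angle $O(\epsilon)$ of a boundary between two sectors, and the sum is within $O(\epsilon)$ of the segment joining their two vectors. In both cases
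$$y=W\sum_kE[a^k]\,u_k$$
has length in $[1,2]$ and lies between $4^\circ$ and $36^\circ$ counterclockwise of $x_1$.

*Invariance.* Consider the target of the entry $(s_2,\mathbf 0)$, minus its immediate reward. For member $k$ of team 2, this is within $\beta\epsilon$ of $\langle y,u_k\rangle$. For members of team 1, it is at most $3\beta\le\epsilon$ in absolute value. An update with rate $\alpha$ therefore preserves (10), with $x_2$ replaced by $(1-\alpha)x_2+\alpha y$.

By convexity, the new vector has length at most $2$ and is within $36^\circ$ of $x_1$. The angle between $y$ and $x_2$ is at most $72^\circ$, and $\cos72^\circ>1/4$. So the component of the new vector along $x_2$ is at least $1/4$, and hence so is its length.

The entry $(s_1,\mathbf 0)$ is treated symmetrically. Every other entry leads to a terminal state, so its target is within $\beta\epsilon$ of its reward. Thus $\mathcal T$ is invariant.

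*No equilibrium.* Suppose that $Q\in\mathcal T$ is a Nash Q-function. With the corresponding stage equilibria, each entry equals its target. Then $x_2=y+O(\epsilon)$, so $x_2$ lies between $3^\circ$ and $37^\circ$ counterclockwise of $x_1$. By symmetry, $x_1$ lies between $3^\circ$ and $37^\circ$ counterclockwise of $x_2$. This is impossible. By Lemma 3 the Nash Q-functions form a compact set, so their distance from $\mathcal T$ is positive. □

## 6. Related Work

The closest result is Theorem 17 of Hu and Wellman (2003). Bowling (2000) clarified its stage-game hypothesis, and Littman (2001) showed that simpler updates suffice in the cases that it covers. Zehfroosh and Tanner (2020) combined NashQ with optimistic initial values and batched updates. Their finite-sample analysis retains the assumption of global optima or saddle points. We know of no earlier theorem in which the update (2) converges to stationary Nash Q-values in arbitrary discounted games.

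Zinkevich et al. (2005) showed that value iteration can cycle, and that Q-values alone do not determine equilibrium strategies. Theorem 11 is consistent with this, since our selection remembers a profile as well as a table. Proposition 13 adapts their cycling phenomenon to decaying rates. Theorem 14 applies to all rates and selections, including those chosen with full knowledge of the game.

Other convergence results concern different dynamics or different limits. Sayin et al. (2021) treat zero-sum games, and Arslan and Yüksel (2017) treat weakly acyclic games. Zhang and Mazumdar (2025) obtain a contraction for risk-averse quantal response equilibria. Chen et al. (2026) prove local convergence of a two-timescale method to approximate Nash equilibria, near stable rest points. D'Andrea and Light (2026) prove convergence to a coarse correlated solution concept. Approximate equilibria can also be found by estimating the model and solving it (Subramanian et al., 2021). Computing them is PPAD-hard (Daskalakis et al., 2023), so no general method should be expected to be fast.

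Several of our tools are borrowed. Optimistic initialization was analyzed by Even-Dar and Mansour (2001), and batching of updates by Strehl et al. (2006). Searching for an equilibrium by testing candidates follows Foster and Young (2006) and Germano and Lugosi (2007), who also localize the search. Perturbing payoffs by functions of each agent's own action, as in Lemma 7, is the device behind the structure theorem of Kohlberg and Mertens (1986). The two copies of the table recall Double Q-learning (van Hasselt, 2010). Using high-stakes matching games to hold mixed actions nearly fixed, as in Section 5.2, is familiar from hardness reductions (Daskalakis et al., 2009).

## 7. Conclusions

The stage-game hypothesis in the convergence theorem for NashQ can be exchanged for conditions that the learner controls. With an optimistic start and suitably paced rates, the update converges to a stationary Nash Q-function in every finite discounted game, with high probability or, given restarts, almost surely. With unsuitable rates or an unsuitable start, it can fail even in deterministic games.

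Our search would locate an equilibrium without the Q-table, and we claim no novelty for that step. The contribution is that the NashQ iterates can be made to follow it to the limit. They do so although each update uses an exact equilibrium of a noisy table, and a single nonnegative rate fixed before the transition is observed.

We have not determined whether probability one is attainable without restarts, or whether doubling can be avoided in games with self-transitions. The exact corrections also rely on targets taking finitely many values, so the proof does not cover continuous reward noise. Finally, it would be useful to find classes of games in which a much simpler pacing rule suffices.

## References

G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62, 2017.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

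M. Bowling. Convergence problems of general-sum multiagent reinforcement learning. In *International Conference on Machine Learning*, 2000.

N. Chen, Y. Xu, R. Zhang, and M. Zhong. BATTLE: Belief-augmented two-timescale learning algorithm for general-sum stochastic games and its application in algorithmic collusion. arXiv:2612.07868, 2026.

M. D'Andrea and B. Light. Equilibrium in multi-agent reinforcement learning. arXiv:2608.22840, 2026.

C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39, 2009.

C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *Conference on Learning Theory*, 2023.

E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *Advances in Neural Information Processing Systems*, 2001.

J. Filar and K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1997.

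A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28, 1964.

D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 2006.

F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60, 2007.

H. van Hasselt. Double Q-learning. In *Advances in Neural Information Processing Systems*, 2010.

J. Hu and M. P. Wellman. Nash Q-learning for general-sum stochastic games. *Journal of Machine Learning Research*, 4:1039–1069, 2003.

E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 54, 1986.

M. L. Littman. Friend-or-foe Q-learning in general-sum games. In *International Conference on Machine Learning*, 2001.

M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, and A. Ozdaglar. Decentralized Q-learning in zero-sum Markov games. In *Advances in Neural Information Processing Systems*, 2021.

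A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. In *International Conference on Machine Learning*, 2006.

J. Subramanian, A. Sinha, and A. Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. arXiv:2110.02355, 2021.

C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

A. Zehfroosh and H. G. Tanner. PAC reinforcement learning algorithm for general-sum Markov games. arXiv:2009.02605, 2020.

Y. Zhang and E. Mazumdar. Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics. arXiv:2508.08669, 2025.

M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. In *Advances in Neural Information Processing Systems*, 2005.
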